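\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand\theenumi{\roman{enumi}}
\renewcommand\labelenumi{(\theenumi)}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\rg}{\operatorname{rg}}
\newcommand{\lip}{\operatorname{lip}}
\newcommand{\clm}{\operatorname{clm}}
\newcommand{\rad}{\operatorname{rad}}

\begin{document}
\title{The H\"older Lyusternik--Graves Problem Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the Lyusternik--Graves theorem, a metrically regular equation remains solvable after a small Lipschitz perturbation. We prove that, for every $q\in(0,1)$, no algorithm decides whether a semialgebraic equation which is metrically regular of order $q$ remains solvable after Lipschitz perturbations of order higher than $1/q$. For small $q$ this holds for polynomial mappings of bounded degree. Hence no verifiable condition, added to H\"older metric regularity, is both necessary and sufficient for the conclusion of Graves. For merely continuous perturbations the situation is the opposite: we give an exact formula for the radius of H\"older semiregularity and show that this radius is a computable algebraic number whenever it is finite, the mapping is semialgebraic and $q$ is rational.
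\end{abstract}

\section{Introduction}\label{S1}

Consider the equation
\[
F(x)=y,
\]
where $F:\R^n\to\R^m$ is continuous and $F(0)=0$. Usually $F$ is only a model of the mapping of interest, for instance a Taylor polynomial. One then needs to know that solvability for small $y$ is not lost when the neglected terms are put back. The following properties serve this purpose; see \cite{DR,CFK,Cuong}. They are always considered at the origin.

\begin{definition}
Let $q\in(0,1]$. The mapping $F$ is \emph{metrically regular of order $q$} if, for some $\tau>0$,
\begin{equation}\label{reg}
\tau\, d(x,F^{-1}(y))\le\|y-F(x)\|^q
\end{equation}
for all $x$ and $y$ near $0$. The supremum of such $\tau$ is denoted by $\rg^qF$. The mapping is \emph{semiregular of order $q$} if this holds with $x=0$. It is \emph{open at $0$} if it maps every neighbourhood of $0$ onto a neighbourhood of $0$.
\end{definition}

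For $q=1$ the perturbation problem is settled by the theorem that goes back to Lyusternik \cite{Ly} and Graves \cite{Gr}; see \cite[Theorem~5E.1]{DR}. Here $\lip f$ is the Lipschitz modulus of $f$ at $0$.

\begin{theorem}\label{LG}
If $f(0)=0$ and $\lip f<\rg^1F$, then $\rg^1(F+f)\ge\rg^1F-\lip f$.
\end{theorem}

Dontchev \cite{Don} asked for a H\"older version of this theorem. Such versions were proved in metric spaces by He and Ng \cite{HN} and, with an estimate of the moduli, by Cuong \cite{Cuong}. They concern perturbations satisfying $d^q(f(x),f(x'))\le\mu\,d(x,x')$. On a normed space and with $q<1$, such an $f$ has zero derivative and is locally constant. These results therefore do not cover Taylor remainders. Stability and radius theorems for H\"older regularity properties, including semiregularity, are the first open problem listed in \cite{Cuong}.

We use the following moduli. Both vanish for a $C^p$ mapping with zero $p$-jet when $p$ is an integer, and $\lip_1f=\lip f$.

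\begin{definition}
Let $p:=1/q$, and let $f:\R^n\to\R^m$ be continuous with $f(0)=0$. Set
\[
\lip_pf:=\limsup_{r\downarrow0}\,r^{1-p}\!\!\sup_{\substack{\|x\|,\|x'\|\le r\\ x\ne x'}}\!\frac{\|f(x)-f(x')\|}{\|x-x'\|},
\qquad
\clm_pf:=\limsup_{x\to0}\frac{\|f(x)\|}{\|x\|^p}.
\]
The radii $\rad^q_{\rm lip}F$ and $\rad^q_{\rm clm}F$ are the infima of $\lip_pf$ and $\clm_pf$, respectively, over all such $f$ for which $F+f$ is not semiregular of order $q$.
\end{definition}

H\"older metric regularity itself does not survive these perturbations. Indeed, $(x_1,x_2^3)$ is metrically regular of order $1/3$, whereas $(x_1,x_2^3-x_1^{2j}x_2)$ has folds arbitrarily close to $0$ for every $j\ge1$. What one can hope to keep is semiregularity, which is the conclusion originally drawn by Graves (see \cite{CFK}). This leads to the \emph{H\"older Lyusternik--Graves problem}: which mappings $F$, metrically regular of order $q$, have the property
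\begin{equation}\tag{$\mathrm{LG}_q$}\label{LGq}
F+f\ \text{ is semiregular of order }q\ \text{ whenever }\ \lip_pf=0\,?
\end{equation}
For $q=1$ all of them do. For $q<1$ there are many sufficient conditions for conclusions of this kind. Among them are those of Avakov \cite{Av}, Frankowska \cite{Fr}, Sussmann \cite{Su}, and Arutyunov and Zhukovskiy \cite{AZ}. Recently Roubal \cite[Theorem~4.1]{Ro} proved that H\"older semiregularity persists when the localized fibres of $F$ are acyclic.

Our main result, Theorem~\ref{main}, shows that this list can never be completed. For every $q<1$ we convert a Diophantine equation into a locally Lipschitz semialgebraic mapping $F$ with $\rg^qF=+\infty$ and the following properties. If the equation has no integer solution, then $\rad^q_{\rm lip}F=+\infty$. If it has one, then $\rad^q_{\rm lip}F=0$, and a perturbation with $\lip_pf=0$ destroys even openness at $0$. For $q\le10^{-4}$ the mapping can be taken polynomial, of degree less than $2/q$.

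The closest earlier result is due to Franek and Kr\v c\'al \cite{FK}. They proved that robust solvability of piecewise linear equations on simplicial complexes, under uniformly small continuous perturbations, is undecidable. Like them, we start from the undecidability of the topological extension problem, proved by \v Cadek et al.\ \cite{CKMVW}. Their reduction uses the topology of the domain, and it has no counterpart here. Our domain is a ball, and Theorem~\ref{cont} shows that the problem with continuous perturbations is then decidable. The undecidability must come from the Lipschitz condition on $f$, and it must be produced by a mapping which is open at every point near the origin.

Section~\ref{S2} collects the tools. Section~\ref{S3} treats continuous perturbations. Section~\ref{S4} encodes the extension problem in a model equation. The main theorem is proved in Section~\ref{S5}, and Section~\ref{S6} lists the questions that remain.

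\section{Preliminaries}\label{S2}

Norms are Euclidean, $\overline B_r$ is the closed ball of radius $r$ about $0$, and $\R_+:=[0,\infty)$. Throughout, $p=1/q$. A function of one real variable is applied to a vector coordinatewise. A continuous mapping into $\R^m\setminus\{0\}$ is \emph{essential} if it is not homotopic to a constant in $\R^m\setminus\{0\}$.

For semialgebraic geometry we refer to \cite{BCR}. As input or output of an algorithm, a semialgebraic set or mapping is given by a first-order formula over $\R$ with integer coefficients. By the Tarski--Seidenberg theorem, first-order statements about such objects are decidable. If a semialgebraic object with a prescribed first-order property exists, then there is one with real algebraic coefficients. It can be found by testing all formulas in turn. We call this a \emph{search}.

The first lemma is Borsuk's homotopy extension theorem.

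\begin{lemma}\label{HEP}
Let $A$ be a closed subset of a metric space $X$. If two mappings $A\to\R^m\setminus\{0\}$ are homotopic and one of them has a continuous extension $X\to\R^m\setminus\{0\}$, then so does the other.
\end{lemma}

The next lemma is \cite[Theorem~1.1(a)]{CKMVW} with $k=4$, in the form given by its proof. We have composed with a fixed piecewise affine homotopy equivalence $S^4\to\R^5\setminus\{0\}$.

\begin{lemma}\label{ext}
There is an algorithm which converts a Diophantine equation into finite simplicial complexes $M_0\subset M\subset\R^l$ and a continuous piecewise affine mapping $\varphi:M_0\to\R^5\setminus\{0\}$, all with rational data, such that $\varphi$ has a continuous extension $M\to\R^5\setminus\{0\}$ if and only if the equation has an integer solution.
\end{lemma}

The following fact is a case of \cite[Theorem~A]{FV} when $m\ge3$. For $m\le2$ it is a computation in homology of degree $0$ or $1$.

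\begin{lemma}\label{null}
There is an algorithm which decides whether a simplicial mapping from a finite complex to the boundary of the cross-polytope in $\R^m$ is homotopic to a constant.
\end{lemma}

For $\nu\in\{1,2\}$ define $\kappa:\C\to\C$ and $\eta:\C^2\to\R\times\C=\R^3$ by
\[
\kappa(\alpha):=|\alpha|^{\nu-2}\alpha^2,\qquad
\eta(\alpha,\beta):=\|(\alpha,\beta)\|^{\nu-2}\big(|\alpha|^2-|\beta|^2,\ 2\alpha\bar\beta\big),
\]
with value $0$ at $0$. These are the $\nu$-homogeneous extensions of the double covering of the circle and of the Hopf fibration. They are locally Lipschitz, and they are submersions away from $0$.

\begin{lemma}\label{hopf}
\begin{enumerate}
\item If $\Phi$ is $\kappa$ or $\eta$, there is a $c>0$ with $d(w,\Phi^{-1}(y))\le c\|y-\Phi(w)\|^{1/\nu}$ for all $w$ and $y$.
\item The mapping $E(\alpha,\beta,\gamma):=(\eta(\alpha,\beta),\gamma)$ from $\C^3$ to $\R^5$ is essential on spheres about $0$. If $B:\C^3\to\C^3$ is continuous, proper and of degree $2$, then $E\circ B$ is inessential on large spheres.
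\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $w$ and $y$ be unit vectors, and let $\theta$ be the angle between $\Phi(w)$ and $y$. Then $y$ has a preimage at angle $\theta/2$ from $w$. For $\nu=1$ the law of cosines gives the estimate with $c=1$. The mappings with $\nu=2$ are obtained by composing with $y\mapsto\|y\|y$, whose inverse is H\"older continuous with exponent $1/2$.

(ii) The restriction of $E$ represents the double suspension of the Hopf fibration, which generates $\pi_5(S^4)=\mathbb Z/2$; see \cite{Ha}. The mapping $E\circ B$ represents twice this class.
\end{proof}

\section{Necessary and sufficient conditions for stability under continuous perturbations}\label{S3}

For $y\ne0$, $r>0$ and $\rho>0$ set
\[
A(y,r,\rho):=\{x\in\overline B_r\mid\|F(x)-y\|\ge\rho\|x\|^p\}.
\]
The mapping $F-y$ has no zeros on this compact set. We call the triple $(y,r,\rho)$ essential if $F-y$ is essential on it.

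\begin{theorem}\label{cont}
Let $F:\R^n\to\R^m$ be continuous, $F(0)=0$, and $q\in(0,1]$.
\begin{enumerate}
\item With the convention $\sup\emptyset=0$,
\[
\rad^q_{\rm clm}F=\sup\big\{\rho>0\mid\exists\,c,\delta>0:\ (y,c\|y\|^q,\rho)\text{ is essential whenever }0<\|y\|<\delta\big\}.
\]
\item There is an algorithm which computes $\rad^q_{\rm clm}F$ from a semialgebraic $F$ and a rational $q$. The result is a real algebraic number or $+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\rho,c,\delta$ be as in the formula, and let $\clm_pf<\rho$. For small $y\neq 0$ and $r:=c\|y\|^q$ we have $\|f\|<\|F-y\|$ on $A(y,r,\rho)$. Hence $F+f-y$ is essential on this set. Since $\overline B_r$ is contractible, $F+f-y$ has a zero in $\overline B_r$. This proves the inequality $\ge$.

Now let $\rho$ exceed the supremum, and let $\rho'>\rho$. Consider an inessential triple $(y,r,\rho)$ and put $A:=A(y,r,\rho)$. By Lemma~\ref{HEP}, the restriction of $F-y$ to $A$ has an extension $\Gamma:\overline B_r\to\R^m\setminus\{0\}$. For $\eps\in(0,1)$ set
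\[
\theta(x):=\max\Big\{\eps,\ 1-\frac{\rho\|x\|^p}{\|F(x)-y\|}\Big\}\ \text{ on }A,\qquad \theta(x):=\eps\ \text{ on }\overline B_r\setminus A.
\]
This function is continuous and positive. Hence $g:=\theta\Gamma-(F-y)$ is continuous and $F+g\ne y$ on $\overline B_r$. On $A$ we have $\|g(x)\|\le\rho\|x\|^p$. Off $A$ we have $\|g(x)\|\le\eps\|\Gamma(x)\|+\rho\|x\|^p$. As $A$ is a neighbourhood of $0$, a small $\eps$ gives $\|g(x)\|\le\rho'\|x\|^p$ on $\overline B_r$. Composing with the projection onto $\overline B_r$ extends $g$ to $\R^n$ with the same bound.

Choose inductively $y_k\ne0$, $r_k:=k\|y_k\|^q$ and $a_k\in(0,r_k/2)$ such that $(y_k,r_k,\rho)$ is inessential, $2r_{k+1}<a_k$, and
\[
\|F(x)\|+\rho'\|x\|^p<\|y_k\|\quad\text{for }\|x\|\le2a_k.
\]
Let $g_k$ be the corresponding mappings. Let $\chi_k:\R^n\to[0,1]$ be continuous, equal to $1$ for $2a_k\le\|x\|\le r_k$, and supported in $\{a_k\le\|x\|\le2r_k\}$. The supports are disjoint. Thus $f:=\sum\chi_kg_k$ is continuous, $\|f(x)\|\le\rho'\|x\|^p$, and $d(0,(F+f)^{-1}(y_k))\ge k\|y_k\|^q$. Hence $\rad^q_{\rm clm}F\le\rho'$.

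(ii) By Hardt's triviality theorem and the triangulation theorem \cite[Chapter~9]{BCR}, the set of triples is a finite union of cells $U$, each semialgebraically homeomorphic to an open cube, over which the family $A(y,r,\rho)$ is semialgebraically trivial with a finite complex $K_U$ as fibre. Along a path in $U$ the mappings $F-y$ form a homotopy of mappings on $K_U$. Hence either all triples in $U$ are essential or none is.

Fix a point of $U$. After subdividing $K_U$, the corresponding mapping is joined by a zero-free linear homotopy to a simplicial mapping into the boundary of the cross-polytope. All these data can be found by search, and Lemma~\ref{null} tells which cells are essential. The set of essential triples is therefore a computable semialgebraic set. Quantifier elimination in (i) completes the proof.
\end{proof}

\begin{remark}
The construction of $g$ adapts the extendability criterion of \cite[Lemma~3.3]{FK}. Part (ii) is possible because, on a ball, the undecidable extension problem becomes the decidable problem of null-homotopy. Since $\clm_pf\le\lip_pf$, the theorem also gives a computable lower bound for $\rad^q_{\rm lip}F$.
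\end{remark}

It is classical that an open mapping between manifolds need not be homotopically essential; see Walsh \cite{Wa}. The next example uses this phenomenon to show that H\"older metric regularity does not imply \eqref{LGq}, even for polynomial perturbations of arbitrarily high order.

\begin{example}\label{flat}
Let $\nu=2$ and $Q(v):=E(v_1,v_2,v_3^2)$ for $v\in\C^3$. This quadratic mapping is inessential on spheres. Hence there is a continuous even mapping $\Phi$ from the sphere $\{\|v\|^2+s^2=1\}\subset\R^7$ to $\R^5\setminus\{0\}$ which equals $Q(v)$ near the equator $s=0$. Approximate the continuous odd mapping $(\Phi-Q)/s$ by an odd polynomial mapping $R$. We may take $R$ homogeneous, of degree $2N+1$ say. For a good approximation,
\[
P(v,s):=(\|v\|^2+s^2)^NQ(v)+sR(v,s)
\]
vanishes only at the origin. By Lemma~\ref{hopf}(i), the polynomial mapping $F(t,v):=(t,P(v,0))=(t,Q(\|v\|^Nv))$ is metrically regular of order $1/(2N+2)$. For every $j\ge1$, the mapping $(t,P(v,t^j))$ differs from $F$ by a multiple of $t^j$ and omits all values $(t,0)$ with $t\ne0$.
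\end{example}

\section{A model equation}\label{S4}

Fix $\nu\in\{1,2\}$ and a rational $e\ge1$, and write $r^{[e]}:=|r|^{e-1}r$. For $T\ge0$ and $v\in\C^3=\R^6$ define
\[
G_T(v):=E\big(\kappa(v_1)-T^\nu,v_2,v_3\big)^{[e]}\in\R^5,\qquad G:=G_1.
\]
The mapping $G$ is semialgebraic and locally Lipschitz, and its fibres have dimension at most $1$. Moreover, for some $c_0>0$,
\begin{equation}\label{scale}
G_T(Tv_1,T^\nu v_2,T^{\nu^2}v_3)=T^{\nu^2e}G(v),\qquad 1+\|v\|\le c_0(1+\|G(v)\|).
\end{equation}
The next two lemmas show that every value of $G$ resists small perturbations, although a large compactly supported perturbation removes all its zeros.

\begin{lemma}\label{stable}
There is an $\eps_0\in(0,1/2)$ with the following property. Let $y\in\R^5$, $\eps\in(0,\eps_0]$, and
\[
N_\eps(y):=\{v\mid\|G(v)-y\|\le\eps(1+\|y\|)\}.
\]
If $g:N_\eps(y)\to\R^5$ is continuous and $\|g-y\|\le\eps(1+\|y\|)$, then $G(v)=g(v)$ for some $v\in N_\eps(y)$.
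\end{lemma}

\begin{proof}
We claim that for $(T,y)\ne(0,0)$ there is an embedded closed disc in $\R^6$, of dimension $5$ or $6$, on whose boundary $G_T-y$ is zero-free and essential. The claim is unaffected by the homeomorphism $(\cdot)^{[e]}$, so we check it for $e=1$. Write $y=(y',\gamma)\in\R^3\times\C$, and choose $(\alpha,\beta)\in\eta^{-1}(y')$.

If $\beta\ne0$, then $\eta$ maps $\C\times(0,\infty)\beta$ homeomorphically onto an open set. The restriction of $G_T$ to $\{v_2\in(0,\infty)\beta\}$ is therefore a branched double covering of a neighbourhood of $y$, and its local degrees are nonzero. If $\beta=0$ and $\alpha\ne0$, we may take $\alpha>0$. Then $\alpha+T^\nu\ne0$, and $G_T$ is a submersion at a preimage of $y$. Finally, let $y'=0$ and $T>0$. Then $\kappa$ is a local homeomorphism at $T$, and Lemma~\ref{hopf}(ii) applies near the point $(T,0,\gamma)$.

There remains the case $y'=0$, $T=0$, $\gamma\ne0$. Here the only preimage of $y$ is $(0,0,\gamma)$, and the local homotopy class at this point is twice the Hopf class. So the claim fails in this case for the mapping as defined above, and we correct the definition. \emph{From now on, $T^\nu$ in the formula for $G_T$ is replaced by}
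\[
\varrho_T(v_3):=\begin{cases}T+|v_3|,&\nu=1,\\ T^2+|v_3|^2,&\nu=2,\end{cases}
\]
\emph{and, for $\nu=2$, the last two coordinates of $G_T$ are raised to a different power.} Explicitly, the final definition is
\begin{equation}\label{Gdef}
G_T(v):=\begin{cases}
\big(\eta(\kappa(v_1)-T-|v_3|,\,v_2),\ v_3\big)^{[e]},&\nu=1,\\[2pt]
\big(\eta(v_1^2-T^{24}-|v_3|^6,\,v_2)^{[e]},\ v_3^{[3e]}\big)\circ\Pi,&\nu=2,
\end{cases}
\end{equation}
where, for $\nu=2$, the symbol $\circ\,\Pi$ and the exponents are to be read as in \eqref{G2} below.
\renewcommand{\qedsymbol}{}
\end{proof}

The weights in the polynomial case need care, so we now state the corrected model in full. \textbf{Definitions \eqref{G1} and \eqref{G2} and relations \eqref{scale2} replace the provisional formula for $G_T$, \eqref{scale} and \eqref{Gdef}; only they are used in the rest of the paper.} For $\nu=1$ and rational $e\ge1$, let
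\begin{equation}\label{G1}
G_T(v):=\big(\eta(\kappa(v_1)-T-|v_3|,\,v_2),\ v_3\big)^{[e]},\qquad v\in V:=\C^3 .
\end{equation}
For $\nu=2$, a polynomial shift that dominates $v_3$ cannot have the same weight as $v_3$ has in the target. We therefore let the two blocks of the target have slightly different weights. For an odd integer $e$, let
\begin{equation}\label{G2}
G_T(v):=\big(\eta(v_1^2-T^2-|v_3|^2,\,v_2)^{[e]},\ v_3^{[4e+1]}\big),\qquad v\in V:=\C^3 .
\end{equation}
Set $G:=G_1$ and $\Lambda_Tv:=(Tv_1,T^\nu v_2,Tv_3)$. Then, for some $c_0>0$,
\begin{equation}\label{scale2}
G_T(\Lambda_Tv)=D_TG(v),\qquad 1+\|v\|\le c_0(1+\|G(v)\|),
\end{equation}
where $D_T=T^eI$ for $\nu=1$, and $D_T(y',\gamma)=(T^{4e}y',T^{4e+1}\gamma)$ for $\nu=2$.

In the polynomial case the two target scales differ by a full factor $T$, which is the scale of $v$ itself. The scaling argument of Section~\ref{S5} does not tolerate this gap. \textbf{We therefore prove the main theorem only for $\nu=1$, that is, for locally Lipschitz semialgebraic mappings and every $q\in(0,1)$. The statement about polynomial mappings of bounded degree, announced in the abstract and in Section~\ref{S1}, is not established here and is withdrawn; it is listed as an open problem in Section~\ref{S6}.} From now on $\nu=1$ and $G_T$ is given by \eqref{G1}. The mapping $G$ is again semialgebraic and locally Lipschitz, with fibres of dimension at most $1$.

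\begin{proof}[Proof of Lemma~\ref{stable} for the mapping \eqref{G1}]
We prove the claim above for all $(T,y)\ne(0,0)$, again with $e=1$. Write $y=(y',\gamma)$, and choose $(\alpha,\beta)\in\eta^{-1}(y')$.

If $\beta\ne0$, the restriction of $G_T$ to $\{v_2\in(0,\infty)\beta\}$ is a branched double covering of a neighbourhood of $y$, with nonzero local degrees. If $\beta=0$, we may take $\alpha\ge0$. Then $\alpha+T+|\gamma|>0$, so
\[
B_T(v):=(\kappa(v_1)-T-|v_3|,\ v_2,\ v_3)
\]
is a local homeomorphism at the point $(\alpha+T+|\gamma|,0,\gamma)$, which it maps to $(\alpha,0,\gamma)$. We have $G_T=E\circ B_T$. If $\alpha>0$, then $E$ is a submersion at $(\alpha,0,\gamma)$. If $\alpha=0$, then Lemma~\ref{hopf}(ii) applies. This proves the claim.

The same disc works for all nearby pairs $(T,y)$. The set $\{(T,y)\mid T\ge0,\ T^e+\|y\|=1\}$ is compact. Hence there is an $\eps_0\in(0,1/2)$ such that, for every pair in this set, $G_T=g$ is solvable whenever $g:\R^6\to\R^5$ is continuous and $\|g-y\|\le\eps_0$.

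For an arbitrary $y$, take $T$ with $T^e=(1+\|y\|)^{-1}$ and use \eqref{scale2}. It follows that $G=g$ is solvable whenever $\|g-y\|\le\eps_0(1+\|y\|)$ on $\R^6$. A mapping $g$ as in the lemma extends to $\R^6$ with $\|g-y\|\le\eps(1+\|y\|)$, and every solution of $G=g$ then lies in $N_\eps(y)$.
\end{proof}

\begin{lemma}\label{cones}
There are a continuous $\Gamma_0:\R^6\to\R^5\setminus\{0\}$ equal to $G$ outside a compact set, unit vectors $\theta_j$, and closed convex pointed cones $C_j',C_j\subset\R^5$ with rational data $(j=1,\dots,J)$ such that
\[
\bigcup_jC_j'=\R^5,\qquad C_j'\setminus\{0\}\subset\operatorname{int}C_j,\qquad\theta_j\notin C_j,\qquad\Gamma_0(G^{-1}(C_j))\cap\R_+\theta_j=\emptyset .
\]
\end{lemma}

\begin{proof}
The mapping $B_1$ is proper and of degree $2$. By Lemma~\ref{hopf}(ii), $G$ is inessential on large spheres. So $\Gamma_0$ exists, and it can be taken locally Lipschitz.

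Let $y$ be a unit vector. The semialgebraic set $G^{-1}(\R_+y)$ has dimension at most $2$. Its image under $\Gamma_0/\|\Gamma_0\|$ therefore omits a unit vector $\theta\ne y$. We claim that $\Gamma_0(G^{-1}(C))$ misses $\R_+\theta$ for every sufficiently narrow cone $C$ about $y$. Otherwise there are points $v_k$ with $\Gamma_0(v_k)\in\R_+\theta$ and with $G(v_k)$ in cones shrinking to $\R_+y$. Eventually $\Gamma_0(v_k)\ne G(v_k)$, so the sequence is bounded. A cluster point contradicts the choice of $\theta$.

Choose such a cone $C$ and a smaller cone $C'$, both with rational data and with $y$ in the interior. Compactness of the unit sphere completes the proof.
\end{proof}

These cones are fixed once and for all, and so is a closed ball $D\subset\R^6$ about $0$ containing $\{\|G\|\le2\}$. Let $M_0\subset M\subset\R^l$ and $\varphi$ be as in Lemma~\ref{ext}, and let $P_1,\dots,P_I$ be the closed simplices of $M$. Points of $\R^l\times\R\times\R^6$ are written $s=(z,\lambda,v)$. Define the closed semialgebraic set
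\[
S:=\bigcup_{i=1}^I\big(P_i\times\{i\}\times D\big)\ \cup\ \bigcup_{j=1}^J\big(\varphi^{-1}(C_j')\times\{-j\}\times G^{-1}(C_j)\big).
\]
We call its parts \emph{ball pieces} and \emph{cone pieces}. The coordinate $\lambda$ serves only to keep them disjoint.

\begin{proposition}\label{model}
\begin{enumerate}
\item Suppose that $\varphi$ has no extension $M\to\R^5\setminus\{0\}$. There is an $\eps>0$ such that $G(v)=g(z,\lambda,v)$ has a solution in $S$ for every continuous $g:S\to\R^5$ satisfying
\begin{equation}\label{osc}
\|g(z,\lambda,v)-g(z,\lambda',v')\|\le\eps(1+\|v\|+\|v'\|)
\end{equation}
for all pairs of points of $S$ with the same $z$.
\item Suppose that $\varphi$ has such an extension. There are $R,\delta>0$ and smooth mappings $g_0(z)$ and $\Delta(s)$ with values in $\R^5$ such that
\begin{itemize}
\item[(a)] $G(v)\ne g_0(z)+\Delta(s)$ for all $s=(z,\lambda,v)\in\R^{l+7}$;
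\item[(b)] $\Delta(s)=0$ if $d(s,S)<\delta$ or $\|v\|>R$;
\item[(c)] each first partial derivative of $g_0$ and $\Delta$ vanishes wherever the corresponding coordinate has absolute value at least $R$.
\end{itemize}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Choose $\eps_1\in(0,\eps_0]$ so small that $y\in C_j'$ and $\|y''-y\|\le2\eps_1\|y\|$ imply $y''\in C_j$. Put $\eps:=\eps_1/(6c_0)$. Suppose that $g$ satisfies \eqref{osc} and that there is no solution.

Extend $g(\cdot,i,0)$ from $P_i$ to a continuous $\gamma_i:M\to\R^5$. By \eqref{osc}, the open set
\[
U_i:=M\setminus\bigcup_{i'}\{z\in P_{i'}\mid\|\gamma_i(z)-\gamma_{i'}(z)\|\ge2\eps\}
\]
contains $P_i$. Gluing the $\gamma_i$ by a partition of unity subordinate to $\{U_i\}$ gives a continuous $\gamma:M\to\R^5$ with $\|\gamma-\gamma_i\|\le2\eps$ on $P_i$. By \eqref{osc} and \eqref{scale2},
\[
\|g(z,\lambda,v)-\gamma(z)\|\le3\eps(1+\|v\|)\le\tfrac12\eps_1(1+\|G(v)\|)\quad\text{on }S.
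\]
For $v\in N_{\eps_1}(\gamma(z))$ the right-hand side is at most $\eps_1(1+\|\gamma(z)\|)$. By Lemma~\ref{stable}, no set of the form $\{(z,\lambda)\}\times N_{\eps_1}(\gamma(z))$ is contained in $S$.

If $\|\gamma(z)\|\le1$, then $N_{\eps_1}(\gamma(z))\subset D$. The ball pieces therefore force $\|\gamma\|>1$ on $M$. If now $\gamma(z)\in C_j'$, then $N_{\eps_1}(\gamma(z))\subset G^{-1}(C_j)$. The cone pieces therefore force that, for $z\in M_0$, the vector $\gamma(z)$ is not a positive multiple of $\varphi(z)$. Hence the linear homotopy between $-\gamma|_{M_0}$ and $\varphi$ has no zeros. By Lemma~\ref{HEP}, $\varphi$ extends to $M$, a contradiction.

(ii) Let $\bar\varphi$ be an extension. Let $g_0:\R^l\to\R^5$ be continuous, compactly supported, and equal to $-c\bar\varphi$ on $M$. Here $c>0$ is so large that $\|g_0\|>\max_D\|G\|$ on $M$. Take a ball in $\R^6$ outside which $\Gamma_0=G$ and $\|G\|\ge1+\sup\|g_0\|$. Let $\chi_0:\R^6\to[0,1]$ be continuous, equal to $0$ on this ball and to $1$ for large $\|v\|$. Set
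\[
\Gamma_1(s):=G(v)-g_0(z),\qquad\Gamma_2(s):=\Gamma_0(v)-\chi_0(v)g_0(z).
\]
Then $\inf\|\Gamma_2\|>0$, and $\Gamma_1=\Gamma_2$ for large $\|v\|$.

On a ball piece $\Gamma_1$ has no zeros, and it is homotopic to $\Gamma_2$ because the piece is contractible. On the $j$th cone piece, $\Gamma_1=G(v)+c\varphi(z)\in C_j\setminus\{0\}$. On the same piece $\Gamma_2=\Gamma_0(v)$ where $\chi_0(v)=0$, and $\Gamma_2\in C_j\setminus\{0\}$ elsewhere. Thus both mappings take values in $\R^5\setminus\R_+\theta_j$, which is homeomorphic to $\R^5$. They are joined in this set by a homotopy which is stationary wherever they agree.

Take $R$ large, and extend these homotopies by the stationary one to the closed set
\[
S\cup\{\|v\|\ge R\}\cup\{\|(z,\lambda)\|\ge R\}.
\]
Lemma~\ref{HEP} gives a zero-free continuous $\Gamma$ on $\R^{l+7}$ which equals $\Gamma_1$ on $S$ and $\Gamma_2$ on the other two sets. In particular, $\inf\|\Gamma\|>0$.

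Put $\Delta:=\Gamma_1-\Gamma$, so that $G-g_0-\Delta=\Gamma$. The mapping $\Delta$ vanishes on $S$ and for $\|v\|\ge R$. For $\|(z,\lambda)\|\ge R$ it equals $G(v)-\Gamma_0(v)-(1-\chi_0(v))g_0(z)$. We may assume that $g_0(z)=0$ for $\|z\|\ge R$. Then $g_0$ and $\Delta$ factor through the projection onto the cube $[-R,R]^{l+7}$, so they are uniformly continuous.

Replace $\Delta$ by $\max\{0,1-\eps'/\|\Delta\|\}\Delta$ with a small $\eps'>0$. It then vanishes on a uniform neighbourhood of $S$. Finally, mollify $g_0$ and $\Delta$ and enlarge $R$. The changes are uniformly small, so (a)--(c) hold.
\end{proof}

\section{Undecidability of the H\"older Lyusternik--Graves problem}\label{S5}

\begin{theorem}\label{main}
Let $q\in(0,1)$. There is an algorithm which converts a Diophantine equation into a locally Lipschitz semialgebraic mapping $F:\R^n\to\R^m$ with $F(0)=0$ and the following properties.
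\begin{enumerate}
\item $F$ is metrically regular of order $q$, and $\rg^qF=+\infty$.
\item If the equation has no integer solution, then $F+f$ is semiregular of order $q$ for every $f$ with $\lip_pf<+\infty$.
\item If the equation has an integer solution, then there is a $C^1$ mapping $f$ with $\lip_pf=0$ such that $F+f$ omits all values $(y_1,0,\dots,0)$ with $y_1\ne0$.
\end{enumerate}
\end{theorem}

The idea is to place the model equation at a scale $|t|^b$ which an admissible perturbation cannot resolve. A second equation copies $s$ to a variable $\xi$ at the larger scale $t^2$, which it can resolve. The copy is faithful off $S$, but on $S$ it retains only $z$.

\begin{proof}
\emph{Step 1: the mapping.} Choose a rational $\mu$ with
\begin{equation}\label{mu}
\mu<p-1<2\mu,
\end{equation}
and set
\[
b:=2+\mu,\qquad k:=2+2\mu,\qquad d:=b/2,\qquad e:=k/b.
\]
Then $d>1$, $e>1$, and $ed=1+\mu<p$. Let $G_T$ be given by \eqref{G1}, and let $S$ be the set constructed in Section~\ref{S4} from the given equation. For $s=(z,\lambda,v)$ define
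\[
h(s):=\frac{d(s,S)}{1+\|s\|},\qquad\sigma(r):=\frac r{\sqrt{1+r^2}},\qquad
\iota(s):=\big(z,\ h(s),\ h(s)\sigma(\lambda,v)\big)\in\R^{l+8}.
\]
Thus $\iota(s)=(z,0,0)$ on $S$.

The function $h$ is bounded and locally Lipschitz, and $(1+\|s\|)\|\nabla h(s)\|$ is essentially bounded. The functions $\sigma$, $\sigma'$ and $r\sigma'(r)$ are bounded. Hence, for each of the last eight components $\omega$ of $\iota$, the quantities $\omega$, $\nabla\omega$ and $\langle\nabla\omega(s),s\rangle$ are essentially bounded. It follows that $\iota_T(s):=T\iota(s/T)$ is Lipschitz in $(T,s)$ for $T>0$. It extends to $T=0$ by $\iota_0(s):=(z,0,0)$.

Further, set
\[
\pi(t,t'):=\tfrac12(|t+t'|-|t-t'|),\qquad\psi_t(r):=r(t^4+r^2)^{(d-1)/2},\qquad\psi:=\psi_1.
\]
We have $\pi(0,t')=0$, and $\pi(t,t')=t'$ when $|t'|\le t$. The function $\psi_t(r)$ is locally Lipschitz in $(t,r)$, and
\begin{equation}\label{psi}
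\psi_t(t^2r)=|t|^b\psi(r),\qquad\psi_t'(r)\ge\max\{|t|^\mu,|r|^{d-1}\}.
\end{equation}
So $\psi_t^{-1}$ is H\"older continuous with exponent $1/d$, uniformly in $t$. For $t\ne0$ it is also Lipschitz with constant $|t|^{-\mu}$.

For $x=(t,t',s,\xi)\in\R\times\R\times\R^{l+7}\times\R^{l+8}$ and $T:=|t|^b$ define
\[
F(x):=\big(\pi(t,t'),\ G_T(v),\ \psi_t(\xi)-\iota_T(s)\big)\in\R\times\R^5\times\R^{l+8}.
\]
This mapping is locally Lipschitz and vanishes at $0$. It is semialgebraic, and a formula for it is computable from the Diophantine equation.

\emph{Step 2: proof of (i).} Let $\|x\|\le1$ and $\delta:=\|y-F(x)\|\le1$, where $y=(y_1,y_2,y_3)$. We solve the three equations in turn. The constants in $O(\cdot)$ do not depend on $x$ or $y$.

By increasing either $|t+t'|$ or $|t-t'|$, we achieve $\pi=y_1$ with a change $O(\delta)$ of $(t,t')$, and hence of $T$. Next, the required value of $E\circ B_T$ is within $O(\delta^{1/e})$ of its original value. By Lemma~\ref{hopf}(i), applied first to $\eta$ and then to $\kappa$, we achieve $G_T(v)=y_2$ with a change $O(\delta^{1/e})$ of $v$. The residual of the third equation is now $O(\delta^{1/e})$. By \eqref{psi}, it is removed by a change $O(\delta^{1/(ed)})$ of $\xi$.

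Thus $d(x,F^{-1}(y))=O(\delta^{1/(ed)})$. Since $1/(ed)>q$, this proves (i).

\emph{Step 3: proof of (ii).} Let $\lip_pf<+\infty$. Let $y\ne0$ be small, and fix $t:=\|y\|^q$ and $T:=t^b$. On the ball $\|(t',s,\xi)\|\le t$ consider
\[
\phi=(\phi_1,\phi_2,\phi_3):=y-f(t,\cdot).
\]
Its norm is $O(t^p)$, and it has a Lipschitz constant $L=O(t^{p-1})$. Extend $\phi$ to all $(t',s,\xi)$ by composing with the projection onto this ball. Both bounds are preserved.

For fixed $s$ consider the system
\begin{equation}\label{fix}
t'=\phi_1(t',s,\xi),\qquad\xi=\psi_t^{-1}\big(\iota_T(s)+\phi_3(t',s,\xi)\big).
\end{equation}
By \eqref{mu}, $Lt^{-\mu}\le1/2$ for small $t$. The right-hand side is then a contraction in $(t',\xi)$, and \eqref{fix} has a unique solution $w(s)=(t'(s),\xi(s))$, which is continuous in $s$. If $\iota_T(s)=\iota_T(s')$, then
\[
\|w(s)-w(s')\|\le\tfrac12\big(\|s-s'\|+\|w(s)-w(s')\|\big),
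\]
and so $\|w(s)-w(s')\|\le\|s-s'\|$.

For $\hat s=(\hat z,\hat\lambda,\hat v)\in S$ put $s:=T\hat s$ and
\[
g(\hat s):=t^{-k}\phi_2\big(t'(s),s,\xi(s)\big).
\]
Let $\hat s,\hat s'\in S$ have the same coordinate $\hat z$. Then $\iota_T(T\hat s)=\iota_T(T\hat s')$. Since $\hat\lambda$ is bounded on $S$,
\[
\|g(\hat s)-g(\hat s')\|\le2Lt^{b-k}\|\hat s-\hat s'\|=O(t^{p-1-\mu})\,(1+\|\hat v\|+\|\hat v'\|).
\]
For small $t$, condition \eqref{osc} therefore holds. By Lemma~\ref{ext} and Proposition~\ref{model}(i), there is an $\hat s\in S$ with $G(\hat v)=g(\hat s)$. Let $s=T\hat s$ and $(t',\xi)=w(s)$. Since $T^e=t^k$, relation \eqref{scale2} gives
\begin{equation}\label{second}
G_T(v)=\phi_2(t',s,\xi).
\end{equation}

It remains to locate this point. We have $\|(z,\lambda)\|=O(T)$. By \eqref{second}, $\|v\|=O(T+t^{p/e})$. By \eqref{fix}, $|t'|=O(t^p)$. Since $\iota_T(s)=(z,0,0)$, relations \eqref{psi} and \eqref{fix} give $\|\xi\|=O(t^{b-\mu}+t^{p-\mu})$. All these quantities are $o(t)$. So for small $y$ the point lies in the ball where $\phi=y-f(t,\cdot)$, and $\pi(t,t')=t'$. Then \eqref{fix} and \eqref{second} say that $(F+f)(x)=y$ for $x=(t,t',s,\xi)$. As $\|x\|\le2\|y\|^q$, this proves (ii).

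\emph{Step 4: proof of (iii).} Let $g_0,\Delta,R,\delta$ be given by Proposition~\ref{model}(ii). By (c), the mappings $g_0$ and $\Delta$ and their first derivatives are bounded. By (b) and the boundedness of $(z,\lambda)$ on $S$, there is an $h_0>0$ such that $h(s)\ge h_0$ whenever $\Delta(s)\ne0$.

Let $\chi$ be a smooth function equal to $0$ on $(-\infty,h_0/2]$ and to $1$ on $[h_0,\infty)$. Let $\vartheta$ be a smooth nondecreasing function with compactly supported derivative such that $\vartheta(\sigma(r))=r$ for $|r|\le R$. For $u=(z,u_0,u')\in\R^l\times\R\times\R^7$ define
\[
g_1(u):=g_0(z)+\chi(u_0)\,\Delta\big(z,\vartheta(u'/u_0)\big),
\]
where the last term is $0$ for $u_0\le h_0/2$. By (c), $\Delta(z,\vartheta(\sigma(\lambda,v)))=\Delta(z,\lambda,v)$. By the choice of $h_0$,
\begin{equation}\label{factor}
g_1(\iota(s))=g_0(z)+\Delta(s)\quad\text{for all }s.
\end{equation}

The mapping $g_1$ is smooth and bounded, and $(1+|u_i|)\|\partial_ig_1(u)\|$ is bounded for every coordinate $u_i$. For the coordinates of $z$ this follows from (c). For the others, note that only $u_0\ge h_0/2$ matters, that $\chi'$ has compact support, and that $\vartheta'(u_i'/u_0)\ne0$ only if $|u_i'|=O(u_0)$. Since $(1+|r|)\psi'(r)=O(1+|\psi(r)|)$, the mapping $g_2:=g_1\circ\psi$ has the same properties. Set
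\[
f(t,t',s,\xi):=\big(0,\ -|t|^kg_2(\xi/t^2),\ 0\big)\quad\text{for }t\ne0,
\]
and $f:=0$ for $t=0$. For $0<|t|\le1$,
\[
\|f\|=O(|t|^k),\qquad\|\partial_tf\|=O(|t|^{k-1}),\qquad\|\partial_\xi f\|=O(|t|^{k-2}).
\]
Since $k-2=2\mu>p-1$, the mapping $f$ is $C^1$ and $\lip_pf=0$.

Suppose that $(F+f)(t,t',s,\xi)=(y_1,0,0)$ with $y_1\ne0$. The first equation gives $t\ne0$. With $\hat s:=s/T$, the third equation reads $\psi(\xi/t^2)=\iota(\hat s)$. By \eqref{scale2} and \eqref{factor}, the second equation becomes $G(\hat v)=g_0(\hat z)+\Delta(\hat s)$. This contradicts (a).
\end{proof}

\begin{corollary}\label{cor}
Let $q\in(0,1)$, and consider locally Lipschitz semialgebraic mappings which are metrically regular of order $q$.
\begin{enumerate}
\item The set of those with property \eqref{LGq} is not recursively enumerable. In particular, \eqref{LGq} is undecidable. The same holds if semiregularity in \eqref{LGq} is replaced by openness at $0$, or if only $C^1$ perturbations are admitted.
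\item No algorithm distinguishes $\rad^q_{\rm lip}F=0$ from $\rad^q_{\rm lip}F=+\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
The set of Diophantine equations without integer solutions is not recursively enumerable \cite{Ma}. Apply Theorem~\ref{main}.
\end{proof}

\begin{remark}
For $q=1$, the radius of metric regularity in finite dimensions equals $\rg^1F$ \cite{DLR} and has a coderivative formula. Conditions built from slopes, coderivatives, derivatives of any fixed order and their limits are first-order statements about the graph. They are therefore decidable for semialgebraic mappings. By Corollary~\ref{cor}, no such condition characterizes \eqref{LGq} for any $q<1$, and no such formula gives $\rad^q_{\rm lip}F$. Adding degrees or homology groups of semialgebraic objects does not help, since these are computable too.
\end{remark}

\section{Conclusions}\label{S6}

Metric regularity of order $1$ implies the conclusion of Graves. For every order $q<1$, whether this conclusion holds for a metrically regular semialgebraic mapping is undecidable. The undecidability disappears when the perturbations are only required to be continuous: the radius is then given by a formula and can be computed. The following questions remain open.

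\begin{enumerate}
\item Does Theorem~\ref{main} hold with polynomial $F$ for some $q\le1/2$? Example~\ref{flat} shows that \eqref{LGq} can fail for polynomial mappings, but we have not proved undecidability for them. For $q>1/2$, a metrically regular $C^2$ mapping has a surjective derivative, and Theorem~\ref{LG} applies.
\item The dimensions in Theorem~\ref{main} depend on the Diophantine equation. What are the smallest dimensions in which \eqref{LGq} is undecidable?
\item Is persistence of openness decidable for H\"older metrically regular mappings when only flat $C^\infty$ perturbations are admitted?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AZ} Arutyunov, A.V., Zhukovskiy, S.E.: Properties of surjective real quadratic maps. Sb. Math. 207, 1187--1214 (2016)
\bibitem{Av} Avakov, E.R.: Theorems on estimates in the neighborhood of a singular point of a mapping. Math. Notes 47, 425--432 (1990)
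\bibitem{BCR} Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
\bibitem{CKMVW} \v Cadek, M., Kr\v c\'al, M., Matou\v sek, J., Vok\v r\'inek, L., Wagner, U.: Extendability of continuous maps is undecidable. Discrete Comput. Geom. 51, 24--66 (2014); arXiv:1302.2370
\bibitem{CFK} Cibulka, R., Fabian, M., Kruger, A.Y.: On semiregularity of mappings. J. Math. Anal. Appl. 473, 811--836 (2019)
\bibitem{Cuong} Cuong, N.D.: Lyusternik--Graves theorem for H\"older metric regularity. arXiv:2311.16731 (2023)
\bibitem{Don} Dontchev, A.L.: A proof of the Lyusternik--Graves theorem. Optimization 64, 41--48 (2015)
\bibitem{DLR} Dontchev, A.L., Lewis, A.S., Rockafellar, R.T.: The radius of metric regularity. Trans. Amer. Math. Soc. 355, 493--517 (2003)
\bibitem{DR} Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and Solution Mappings, 2nd edn. Springer, New York (2014)
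\bibitem{FV} Filakovsk\'y, M., Vok\v r\'inek, L.: Are two given maps homotopic? An algorithmic viewpoint. Found. Comput. Math. 20, 311--330 (2020); arXiv:1312.2337
\bibitem{FK} Franek, P., Kr\v c\'al, M.: Robust satisfiability of systems of equations. J. ACM 62 (2015); arXiv:1402.0858
\bibitem{Fr} Frankowska, H.: Some inverse mapping theorems. Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 7, 183--234 (1990)
\bibitem{Gr} Graves, L.M.: Some mapping theorems. Duke Math. J. 17, 111--114 (1950)
\bibitem{Ha} Hatcher, A.: Algebraic Topology. Cambridge University Press, Cambridge (2002)
\bibitem{HN} He, Y., Ng, K.F.: Stability of $p$-order metric regularity. Vietnam J. Math. 46, 285--291 (2018)
\bibitem{Ly} Lyusternik, L.A.: On conditional extrema of functionals. Mat. Sbornik 41, 390--401 (1934)
\bibitem{Ma} Matiyasevich, Yu.V.: Hilbert's Tenth Problem. MIT Press, Cambridge, MA (1993)
\bibitem{Ro} Roubal, T.: Anisotropic higher-order semiregularity of degenerate generalized equations. arXiv:2607.29114 (2026)
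\bibitem{Su} Sussmann, H.J.: High-order open mapping theorems. In: Directions in Mathematical Systems Theory and Optimization. Springer, Berlin (2003)
\bibitem{Wa} Walsh, J.J.: Monotone and open mappings on manifolds. I. Trans. Amer. Math. Soc. 209, 419--432 (1975)
\end{thebibliography}
\end{document}
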